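# Determinacy in Disguise: Learning Query Trees When Least General Generalisations Stay Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottom-up learners for SPARQL queries start from the least general generalisation (lgg) of the positive examples. This tree can be exponentially large. The classical way to keep it small is to require determinate data, in which every property is functional. We prove a converse for query trees of bounded depth on an RDF graph of size $N$. If no lgg has more than $w$ root edges per property, then a fixed stock of $2^{\mathrm{polylog}(Nw)}$ functional sub-properties expresses every query tree, with no change in its shape or answers. It suffices that lggs of polylogarithmically many examples fall sufficiently short of exponential growth. A polynomial stock does not always exist. For fixed depth and polynomial $w$, we obtain a randomised polynomial-time learner that needs $\tilde O(s\,\mathrm{polylog}(N)/\varepsilon)$ random examples to reach error $\varepsilon$ on a target with $s$ nodes. Its hypotheses use the derived sub-properties. Under the same assumptions, a quasi-polynomial-time learner finds the exact result set after $s\,\mathrm{polylog}(N)$ corrections by the user, plus $O(s)$ for each resource the user misjudges.

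## 1 Introduction and Motivation

People who cannot write SPARQL can often still say which resources they want. The AutoSPARQL system of Lehmann and Bühmann [18] turns such judgements into a tree-shaped query. Its algorithm, QTL, forms the lgg of the positive examples and then shortens it with the help of the negative ones. In their experiments, five examples sufficed on average. The formal guarantee is only that the dialogue eventually ends with a correct answer, and it assumes that the user never errs. We ask what it says about a knowledge base that its lggs stay small, and whether this alone makes learning from few examples possible. The existing approaches leave both questions open.

*Least General Generalisation* [23] finds a query fitting the examples whenever one exists. The result may be exponential in the number of examples [3], and returning it unreduced is not sample-efficient [8]. The reduction step of QTL is a heuristic without a bound on the number of examples.

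*Determinate Data* avoid the blow-up [21] and reduce learning at fixed depth to learning conjunctions [11]. RDF data are rarely determinate: a band has several genres and a film has many actors.

*Bounded Fitting* returns a smallest fitting query and needs few examples on all data [8]. It has to solve an NP-complete problem to do so.

*Constructed Examples* allow exact learning in polynomial time [7]. The user must then classify structures invented by the learner, in place of familiar resources.

*Our Approach:* We show that determinacy, suitably understood, is the only reason for small lggs, up to a quasi-polynomial loss. Suppose that a query asks for bands having a genre of a certain kind. We construct a rule that picks one genre for each band, and picks a suitable one whenever the band has any. If lggs are small, the rule can be described with polylogarithmically many bits, however complicated the condition on the genre is. Few rules therefore cover all queries.

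We contribute the following:

- a proof that lgg width and the number of such rules are quasi-polynomially related, at every depth (Theorem 1)
- a gap in the growth of lggs: a bound of $2^{\mathrm{polylog}(N)\,k^{1-\varepsilon}}$ on the width for $k$ examples implies a quasi-polynomial bound independent of $k$ (Corollary 1)
- for fixed depth and polynomial width, a polynomial-time reduction step whose sample size is optimal in the worst case up to polylogarithmic factors (Theorem 2)
- under the same assumptions, a quasi-polynomial-time interactive learner that tolerates wrong judgements (Theorem 3)
- a proof that the relation in Theorem 1 cannot be made polynomial (Theorem 4)

Section 2 fixes the definitions, and Section 3 proves the structure theorem. Sections 4 and 5 give the two learners. Lower bounds follow in Section 6, earlier work in Section 7, and limitations in Section 8.

## 2 Query Trees

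Throughout, $G$ is a finite RDF graph and $d\ge1$ is the recursion depth. The set $V$ of *nodes* consists of all subjects and objects of $G$. The size $N\ge2$ of $G$ is the number of nodes plus the number of triples. For a property $p$, let $p(x)=\{y\mid(x,p,y)\in G\}$. We fix a linear order on $V$. We write $\log$ for the binary logarithm and $[r]$ for $\{1,\dots,r\}$. Quasi-polynomial means $2^{(\log N)^{O(1)}}$.

**Definition 1 (Query Tree).** A *query tree* is a finite rooted tree whose edges carry properties of $G$. Each of its nodes is labelled "?", except that leaves may carry constants from $V$. If $T$ is a single constant $y$, then $[\![T]\!]=\{y\}$. Otherwise $T$ is called *complete*, and $[\![T]\!]$ is the set of all $x\in V$ such that $p(x)\cap[\![T']\!]\ne\emptyset$ for every root edge with property $p$ and subtree $T'$.

These are the trees of [18], whose SPARQL translation ignores everything below a constant. We omit the requirement that an answer be the subject of some triple, which matters only for trees without edges.

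A set is *$j$-definable* if it equals $[\![T]\!]$ for a tree of depth at most $j$. A nonempty intersection of two $j$-definable sets is $j$-definable: either one of the trees is a constant, or we can merge their roots. Since $V$ is $j$-definable, each nonempty $Z\subseteq V$ has a least $j$-definable superset $\mathrm{cl}_j(Z)$.

### 2.1 Generalisations and Their Width

**Definition 2 (Width).** For nonempty $X\subseteq V$ and $1\le j\le d$, let $\mathcal M_j(X,p)$ consist of the inclusion-minimal $(j-1)$-definable sets that meet $p(x)$ for every $x\in X$. Put
$$w(k)=\max_{p,\ 1\le|X|\le k}|\mathcal M_d(X,p)|.$$
The *width* of $G$ is $w=w(|V|)$.

Let $C\in\mathcal M_j(X,p)$, and form $Z$ by choosing one node of $C\cap p(x)$ for each $x\in X$. Minimality gives
$$C=\mathrm{cl}_{j-1}(Z).\tag{1}$$
The set $C$ contains some $C'\in\mathcal M_d(X,p)$, and (1) gives $C=\mathrm{cl}_{j-1}(C')$. Hence $|\mathcal M_j(X,p)|\le|\mathcal M_d(X,p)|$.

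**Definition 3 (lgg).** The tree $L_0(X)$ is a single "?". For $j\ge1$, the tree $L_j(X)$ has root "?" and one $p$-edge for each $p$ and each $C\in\mathcal M_j(X,p)$. This edge leads to the constant $y$ if $C=\{y\}$, and otherwise to $L_{j-1}(Z)$ with $Z$ as in (1).

This is a semantic description of the construction in [18], which combines equally labelled edges and discards an edge when a sibling is more specific. That construction must keep a root edge for each member of $\mathcal M_d(X,p)$. Polynomial width is therefore necessary for the lgg step of QTL to take polynomial time on all example sets.

**Proposition 1.** *Let $X\ne\emptyset$ and $j\le d$.*

1. *$X\subseteq[\![L_j(X)]\!]$.*
2. *Let $T$ be complete, with $s$ nodes, depth at most $j$ and $X\subseteq[\![T]\!]$. Then $L_j(X)$ has a subtree $L'$ containing the root, with at most $s$ nodes and $[\![L']\!]\subseteq[\![T]\!]$.*
3. *If $|X|\ge2$, then $[\![L_j(X)]\!]=\mathrm{cl}_j(X)$.*
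4. *For fixed $d$, both $L_j(X)$ and $\mathrm{cl}_j(X)$ can be computed in time polynomial in $N$ and $w(|X|)$.*

*Proof.* We use induction on $j$. All claims are immediate for $j=0$. Let $j\ge1$.

1.) By (1) and claim 3 for $j-1$, the subtree attached for $C$ has answer set $C$. This set meets every $p(x)$ with $x\in X$.

2.) Take a root edge $(p,T')$ of $T$. The set $[\![T']\!]$ contains some $C\in\mathcal M_j(X,p)$, and we keep the edge for $C$. If $C$ is a singleton, we keep its constant leaf. Otherwise $T'$ is complete, and we keep the subtree of $L_{j-1}(Z)$ supplied by induction for $T'$. Let $L'$ be the union of the root and everything kept.

3.) This follows from claims 1 and 2, because $[\![L_j(X)]\!]\subseteq[\![L']\!]$ and a constant has only one answer.

4.) Add the examples one at a time, storing a set $Z$ as in (1) for each minimal set. For one example $x$, the minimal sets are the singletons in $p(x)$. When a further $x$ is added, each new minimal set contains an old one and some $y\in p(x)$. It therefore equals $\mathrm{cl}_{j-1}(Z\cup\{y\})$ for a stored $Z$. For each property and example, it suffices to compute at most $Nw(|X|)$ closures at depth $j-1$, each of at most $|X|$ nodes, and keep the minimal results. The recursion has depth at most $d$. □

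### 2.2 Selectors

**Definition 4 (Selector).** A *$p$-selector* is a function $f$ with $f(x)\in p(x)$, defined whenever $p(x)\neq\emptyset$. It *serves* a set $C$ if $f(x)\in C$ whenever $p(x)\cap C\ne\emptyset$. The *determinacy number* $\Delta$ is the least number such that, for every $p$, some family of at most $\Delta$ $p$-selectors contains one serving each $(d-1)$-definable set.

A $p$-selector is a functional sub-property of $p$. A *determinate tree* is a query tree with selectors in place of properties. Three facts follow by induction on trees:

- **(D1)** Replacing each property $p$ by some $p$-selector can only remove answers.
- **(D2)** If every edge $(p,T')$ receives a selector serving $[\![T']\!]$, the answers do not change.
- **(D3)** The answer set of a determinate tree is the intersection of the answer sets of its root-to-node paths.

Fact (D3) fails for ordinary trees, since different paths may use different successors. It is the reason why determinate trees are easy to learn.

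**Proposition 2.** $w\le\Delta$.

*Proof.* If $f$ serves $C\in\mathcal M_d(X,p)$, then $C=\mathrm{cl}_{d-1}(f(X))$ by (1). Distinct members therefore need distinct selectors. □

## 3 Operations on Successors

We now prove the converse of Proposition 2. Several successors of a node may be suitable, so rules that are usually right need not agree, and a vote among them may fail. We get around this by comparing two successors at a time, while allowing the outcome to be a third.

**Definition 5 (Good Size).** An integer $m$ is *good* if
$$m\ge c\,\log N\cdot\log(2w(m)),\qquad c=15000.$$

This condition concerns only lggs of at most $m$ examples. The value $\lceil c\log N\log(2w)\rceil$ is always good. In this section, we fix a good $m$ and a property $p$, and write
$$M=w(m),\qquad \kappa=64m,\qquad r=\kappa m,\qquad \mathrm{cl}=\mathrm{cl}_{d-1}.$$

### 3.1 Duels

**Definition 6 (Duel, Board).** A *duel* is a triple $(x,a_0,a_1)$ with $a_0,a_1\in p(x)$. A *board* is a sequence of $r$ duels $(x_i,a_{i,0},a_{i,1})$, with repetitions allowed. For a nonempty partial assignment $\rho$ of bits to $[r]$, put
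$$\mathrm{cl}(\rho)=\mathrm{cl}(\{a_{i,\rho(i)}\mid i\in\mathrm{dom}\,\rho\}).$$
For $u\in\{0,1\}^r$, let $u^i$ be $u$ with bit $i$ flipped. The pair $(u,i)$ is *settled* if
$$p(x_i)\cap\mathrm{cl}(u)\cap\mathrm{cl}(u^i)\neq\emptyset.$$

If the choices of $u$ in the other duels are suitable, a node in this intersection is suitable whichever of the two candidates in duel $i$ is. The next proposition is the core of the argument.

**Proposition 3.** *On every board, at least one tenth of all pairs $(u,i)$ are settled.*

*Proof.* We treat partial assignments as sets of (position, bit) pairs. For a family $R$ of them, $R(S)$ denotes the members containing $S$. Let $P$ consist of the assignments with exactly $m$ positions, and let $P_i$ consist of those that use position $i$. Put
$$t=\log(100N),\qquad \ell=\lceil35\log(2M)\rceil.$$
Then $\ell\ge50\ln M$. Since $t\le8\log N$ and $\ell\le36\log(2M)$, we also have $m\ge50t\ell$.

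*Step 1: Few outcomes on each domain.* For each $m$-set $Y\subseteq[r]$ and each $C\in\mathcal M_d(\{x_i\mid i\in Y\},p)$, fix a vector in $\prod_{i\in Y}(C\cap p(x_i))$. If $\rho\in P$ has domain $Y$, then $\mathrm{cl}(\rho)$ contains such a $C$. Choose one and denote its vector by $(z_i(\rho))_{i\in Y}$. For fixed $Y$, this vector takes at most $M$ values. Moreover,
$$z_i(\rho)\in p(x_i)\cap\mathrm{cl}(u)\quad\text{for every total }u\supseteq\rho.\tag{2}$$

*Step 2: Blocks.* For each $i$ and each $z\in p(x_i)$, start with $R=\{\rho\in P_i\mid z_i(\rho)=z\}$. While $|R|\ge|P_i|/(100N)$, choose an inclusion-maximal partial assignment $S$ that avoids position $i$ and satisfies
$$|R(S)|\ge\kappa^{-|S|}|R|.$$
The empty assignment qualifies, so $S$ exists. Call $R(S)$ a *block* with *kernel* $S$, and remove it from $R$. This produces a list of blocks for $(i,z)$ with the following properties.

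(a) At most $1\%$ of $P_i$ lies in no block for $i$, as there are at most $N$ values of $z$.

(b) Every kernel has size at most $t$. Indeed, at most a fraction $(m/2r)^{|S|}=(2\kappa)^{-|S|}$ of $P_i$ contains $S$, while the block makes up at least a fraction $\kappa^{-|S|}/(100N)$.

(c) If a block $B$ has kernel $S$, and $S'$ avoids $i$ and the positions of $S$, then $|B(S')|\le\kappa^{-|S'|}|B|$. This follows from the maximality of $S$.

(d) The block containing $\rho$ is the first in its list whose kernel is contained in $\rho$. Otherwise $\rho$ would have been removed earlier.

Call a block *balanced* if each value of $\rho(i)$ occurs in at least a quarter of its members, and *biased* otherwise. Draw $i$ uniformly from $[r]$ and $\rho$ uniformly from $P_i$. Let $\beta$ be the probability that $\rho$ lies in a balanced block for $i$.

*Step 3: $\beta\ge0.16$.* Draw $\rho$ uniformly from $P$, then a uniform $\ell$-subset $I$ of its domain $Y$, and then a uniform $i\in I$. The pair $(\rho,i)$ has the same distribution as above. Let $\rho^-$ be the restriction of $\rho$ to $Y\setminus I$.

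We guess $\rho(i)$ from $\rho^-$ and $z_i(\rho)$. Find the first block in the list for $(i,z_i(\rho))$ whose kernel is contained in $\rho^-$. If it exists and is biased, guess its majority bit. Otherwise guess $0$.

If $\rho$ lies in a block whose kernel avoids $I$, then (d) shows that we find this very block. Given $(\rho,i)$, by (b) the kernel meets $I$ with probability at most $t(\ell-1)/(m-1)\le t\ell/m\le0.02$. By (a), the guess is therefore correct with probability at least
$$\tfrac34(0.99-\beta)-0.02.$$

For an upper bound, fix $Y$, $I$ and $\rho^-$. The $\ell$ bits of $\rho$ on $I$ are independent and uniform. By Step 1, the vector of guesses for all $i\in I$ ranges over a fixed set of at most $M$ vectors. For each fixed vector, the fraction of correct entries has mean $1/2$ and is sub-Gaussian with variance proxy $1/(4\ell)$. The expected maximum over $M$ vectors is thus at most
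$$\tfrac12+\sqrt{\frac{\ln M}{2\ell}}\le0.6.$$
Comparing the two bounds gives $\beta\ge0.16$.

*Step 4: Balanced blocks give settled pairs.* Fix a balanced block $B$ for $(i,z)$ with kernel $S$, and let $B_b=\{\rho\in B\mid\rho(i)=b\}$. Write $\rho^\circ$ for $\rho$ without $S$ and position $i$. Let $v$ be a uniform assignment to $[r]\setminus\{i\}$ extending $S$, and put
$$h_b(v)=2^{m-1-|S|}\Pr_{\rho\in B_b}[\rho^\circ\subseteq v].$$
This is the density of the assignment obtained by drawing $\rho\in B_b$, filling the remaining positions uniformly and dropping position $i$. In particular, $\mathbb E\,h_b=1$. Take independent $\rho,\sigma\in B_b$. Using (c) and $|B_b|\ge|B|/4$, we get
$$\mathbb E\,h_b^2\le\mathbb E\,2^{|\rho^\circ\cap\sigma^\circ|}
=\mathbb E_\rho\sum_{S'\subseteq\rho^\circ}\Pr_\sigma[S'\subseteq\sigma]
\le1+4\big((1+1/\kappa)^m-1\big)\le\tfrac98 .$$
By Chebyshev's inequality, $\Pr[h_b=0]\le1/8$ for both values of $b$. By Cauchy–Schwarz,
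$$\mathbb E\big[h_b\cdot\mathbf 1\{h_{1-b}=0\}\big]\le\sqrt{\tfrac98\cdot\tfrac18}=\tfrac38 .$$

Now draw $\rho\in B_b$ and a uniform total $u\supseteq\rho$. With probability at least $5/8$, some $\sigma\in B_{1-b}$ is contained in $u^i$. Since $z_i(\rho)=z_i(\sigma)=z$, the pair $(u,i)$ is then settled by (2).

Finally, drawing $(\rho,i)$ as in Step 2 and extending $\rho$ uniformly gives a uniform pair $(u,i)$. It is settled with probability at least $\frac58\beta\ge0.1$. □

### 3.2 Judges and Juries

A *labelled duel* is a duel together with a bit $b$. It is *valid* for a set $C$ if $a_b\in C$.

**Definition 7 (Judge).** A *judge* stores a position $i\in[r]$, a labelled duel with bit $u_j$ for each position $j\ne i$, a string $v\in\{0,1\}^r$ and a threshold $\theta\in[4r]$. Given a duel $(x,a_0,a_1)$, it completes its board by placing this duel at position $i$. Let $u[b]$ denote the stored bits with $b$ inserted at $i$.

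1. If $p(x)\cap\mathrm{cl}(u[0])\cap\mathrm{cl}(u[1])$ is nonempty, the judge *names* its first element.
2. Otherwise, let $\mathrm{st}(y)$ count the positions $j$ for which $(y,j)$ is settled, and put $y[b]=(v_1,\dots,v_{i-1},b,u_{i+1},\dots,u_r)$. The judge *votes* $0$ if $\theta\le2r+\mathrm{st}(y[1])-\mathrm{st}(y[0])$, and votes $1$ otherwise.

The judge *handles* a labelled duel if it names a node or votes for the label.

Naming is safe. Suppose that $C$ is $(d-1)$-definable, that all stored duels are valid for $C$, and that $a_b\in C$ for some $b$. Then $\mathrm{cl}(u[b])\subseteq C$, so any named node lies in $C$.

**Proposition 4.** *Let $\mu$ be a distribution on labelled duels. Draw a judge by sampling its stored duels independently from $\mu$ and choosing $i,v,\theta$ uniformly. It handles a fresh sample from $\mu$ with probability at least $\frac12+\frac1{20r}$.*

*Proof.* The completed board and its labels $u$ consist of $r$ independent samples and are independent of $i$. Fix them. Let $\pi_i$ be the probability over $v$ and $\theta$ that the voting rule, if applied at position $i$, returns $u_i$. Then
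$$\pi_i=\frac12+\frac{\mathbb E\big[\mathrm{st}(y[1-u_i])-\mathrm{st}(y[u_i])\big]}{4r}\le\frac34 .$$
Put $H_i=(v_1,\dots,v_i,u_{i+1},\dots,u_r)$. We have $H_{i-1}=y[u_i]$ and $H_i=y[v_i]$, where $v_i$ is a fair bit independent of $y[0]$ and $y[1]$. Hence
$$\pi_i=\frac12+\frac{\mathbb E[\mathrm{st}(H_i)-\mathrm{st}(H_{i-1})]}{2r}.$$
Now $H_0=u$ and $H_r=v$, and Proposition 3 gives $\mathbb E\,\mathrm{st}(v)\ge r/10$. Summing over $i$,
$$\sum_i\pi_i\ge\frac r2+\frac1{20}-\frac{\mathrm{st}(u)}{2r}.$$
At each of the $\mathrm{st}(u)$ settled positions, the judge names a node, so its success probability there is $1\ge\pi_i+1/4$. Since $r\geq 2$, this gain covers the subtracted term. Dividing by $r$ proves the claim. □

A *jury* is a list of judges. On a duel $(x,a_0,a_1)$, it returns the first node named by any of them. If none is named, it returns $a_b$ for the majority vote $b$, with ties going to $0$. Its output always lies in $p(x)$. Put
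$$\gamma=\frac1{40r},\qquad J=\left\lfloor\frac{2\ln N}{\gamma^2}\right\rfloor+1.$$

**Proposition 5.** *Let $C$ be $(d-1)$-definable. For any set of at most $N$ labelled duels valid for $C$, some jury of at most $J$ judges returns a member of $C$ on each of them. It can be found in expected time polynomial in $N$ and $r$, using calls to $\mathrm{cl}$ on sets of at most $r$ nodes.*

*Proof.* For an empty set of duels, take the empty jury. Otherwise give every duel weight $1$ and perform $J$ rounds of boosting.

In each round, let $\mu$ be proportional to the weights. By Proposition 4, a random judge handles expected $\mu$-mass at least $\frac12+2\gamma$. It therefore handles mass at least $\frac12+\gamma$ with probability at least $\gamma$. Draw judges until this happens, add the successful one to the jury, and multiply the weights of the duels it handles by $1-\gamma$.

The final total weight is at most $N\exp(-J(\gamma/2+\gamma^2))$. A duel handled at most $J/2$ times would have weight at least
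$$(1-\gamma)^{J/2}\ge\exp\big(-J(\gamma+\gamma^2)/2\big),$$
which exceeds that total by the choice of $J$. So a strict majority handles each duel. If a node is named, it lies in $C$, because all stored duels are valid. Otherwise the majority votes for the valid label. □

### 3.3 Tournaments

Let $h=\lceil\log N\rceil$. A sequence of $h$ juries defines a $p$-selector as follows. List $p(x)$ in order, and repeat the last entry until the list has length $2^h$. In round $j$, split the list into consecutive pairs $(a_0,a_1)$, and replace each pair by the output of the $j$-th jury on $(x,a_0,a_1)$. The last remaining entry is $f(x)$.

We call a selector *short* if it arises in this way from juries of at most $J$ judges. A judge can be written with $O(r\log N)$ bits. Hence a short selector, including the name of its property, has a code of length
$$\lambda=O(hJr\log N)=O(m^6\log^3N).$$

**Theorem 1.** *Let $m$ be good. For every property $p$, each $(d-1)$-definable set $C$ is served by a short $p$-selector. Consequently,*
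$$w\le\Delta\le2^{O(m^6\log^3N)}\qquad\text{and}\qquad\log\Delta=O\big(\log^9N\cdot\log^6(2w)\big),$$
*with constants independent of $G$ and $d$. For fixed $d$, the selector can be computed from $C$ in expected time polynomial in $N$, $m$ and $w$.*

*Proof.* We choose the juries in order. The invariant is that, whenever $p(x)$ meets $C$, the current list for $x$ contains a member of $C$. This holds initially. In each round, choose for every such $x$ one pair containing a member of $C$, and label the resulting duel with the position of that member. Proposition 5, applied to these at most $N$ duels, gives a jury that preserves the invariant. After $h$ rounds, the selector serves $C$.

There are at most $2^\lambda$ short selectors. With Proposition 2, this gives the first bound. The second follows with $m=\lceil c\log N\log(2w)\rceil$. The running time follows from Propositions 1 and 5. □

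**Corollary 1.** *For a class of RDF graphs, each with an arbitrary recursion depth, the following are equivalent:*

1. *There are constants $a>0$ and $0<\varepsilon<1$ such that $\log w(k)\le a(\log N)^ak^{1-\varepsilon}$ for all graphs in the class and all $k\geq 1$.*
2. *The width is quasi-polynomial.*
3. *The determinacy number is quasi-polynomial.*

*Proof.* Under condition 1, every $m$ with $m^\varepsilon\ge c(1+a)(\log N)^{a+1}$ is good, so Theorem 1 gives condition 3. Condition 3 implies condition 2 by Proposition 2, and condition 2 implies condition 1 because $w(k)\le w$. □

## 4 Reduction Algorithm

In this section and the next, $d$ is fixed. A *feature* is a complete determinate tree consisting of one path of at most $d$ short selectors. There are $K=2^{O(\lambda)}$ features. By Theorem 1, (D2) and (D3), every complete tree with $s$ nodes and depth at most $d$ has the same answers as a conjunction of at most $s$ features.

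Listing all features takes too long for a polynomial-time learner. Algorithm 1 lets the lgg supply the ones that matter. It keeps the two phases of QTL, but makes the lgg determinate before reducing it.

```
input : graph G, depth d, good m, examples E+ and E-
output: determinate tree, or the empty query
1 if E+ is empty then return the empty query;
2 L = L_d(E+);
3 if an element of E- is an answer of L then stop: no tree fits;
4 relabel each edge (p,T') of L with a short p-selector serving
  [[T']], and call the result L*;
5 while E- is not empty do
6     choose a root-to-node path of L* rejecting the most of E-;
7     delete the rejected elements from E-;
8 return the tree formed by the root and the chosen paths
```
**Algorithm 1:** Reduction through selectors.

The output is an ordinary SPARQL query once its selectors have been stored as additional triples.

**Theorem 2.** *Fix $d$ and let $m$ be good. Let $T$ be a complete tree with $s$ nodes and depth at most $d$. Draw $k\ge2$ nodes independently from any distribution on $V$, and label them by membership in $[\![T]\!]$. Algorithm 1 runs in expected time polynomial in $N$, $w$, $m$ and $k$. With probability at least $1-\delta$, its output misclassifies a fresh node with probability*
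$$O\!\left(\frac{s\lambda\log k+\log(1/\delta)}{k}\right).$$
*In particular, given a polynomial bound on $w$, expected polynomial time and $\tilde O\big((s\log^{15}N+\log(1/\delta))/\varepsilon\big)$ examples suffice for error $\varepsilon$.*

*Proof.* The running time follows from Proposition 1 and Theorem 1.

Suppose $E^+\ne\emptyset$. By (D2) and (D3), every path of $L^*$ accepts all of $E^+$. Proposition 1 gives a subtree $L'$ of $L$ with at most $s$ nodes and $[\![L']\!]\subseteq[\![T]\!]$, so the algorithm passes Line 3. By (D1), the copy of $L'$ in $L^*$ also rejects every negative example. By (D3), at most $s$ paths of $L^*$ together reject them all.

Each iteration therefore removes at least a fraction $1/s$ of the remaining negative examples, and at most $s\ln k+1$ paths are chosen. The output fits the sample, as it also does when $E^+=\emptyset$. Its answer set belongs to a family $\mathcal H$ of at most $K^{s\ln k+1}+1$ sets, and this family does not depend on the sample.

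A fixed set with error above $\varepsilon$ fits the sample with probability at most $e^{-\varepsilon k}$. A union bound gives error at most $(\ln|\mathcal H|+\ln(1/\delta))/k$ with probability at least $1-\delta$. For polynomial $w$, we can take $m=O(\log^2N)$, so that $\lambda=O(\log^{15}N)$. □

The experiments in [18] use depth two. At this depth, only the lggs that QTL could encounter for the given target need to be small.

**Corollary 2.** *For $d=2$, the conclusions of Theorem 2 hold for a variant of Algorithm 1 when the maximum in Definition 2 ranges only over $X\subseteq[\![T]\!]$.*

*Proof.* Since $|\mathcal M_1(X,p)|\le N$, the closure $\mathrm{cl}_1$ is computable in polynomial time on every graph. Computing $L_2(E^+)$ uses $\mathcal M_2(X,p)$ only for $X\subseteq E^+$.

For the root edges, the proof of Theorem 2 needs the selectors to choose correctly only at nodes of $E^+$. Train the tournaments on these nodes alone. Section 3 then also uses $\mathcal M_2(X,p)$ only for $X\subseteq E^+$.

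Every other edge ends in a leaf. It is served by a selector of the form "choose $y$ if available, and otherwise the first successor". Adding these at most $N^2$ selectors to the short ones leaves all bounds unchanged. □

## 5 Interaction with the User

Theorem 2 gives an approximate answer set. To obtain the exact one, we let the user inspect results. The user has a set $U\subseteq V$ in mind. In each round, the system shows a set of nodes. If this set is not $U$, the user makes a *correction* by removing one unwanted node or inserting one missing node, chosen arbitrarily. The set $U$ need not be definable, since the user may misjudge some resources or the data about them may be faulty.

**Theorem 3.** *Fix $d$ and let $m$ be good. Suppose that $U$ differs in $e$ nodes from the answer set of a complete tree $T$ with $s$ nodes and depth at most $d$. A deterministic learner, knowing neither $s$ nor $e$, reaches $U$ after $O(s(\lambda+e))$ corrections, using time $2^{O(\lambda)}$ per round. If $e=0$ and $U\ne\emptyset$, it then computes, in time $2^{O(\lambda)}$, an ordinary query tree with answer set $U$.*

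*Proof.* We run Winnow [19] on all $K$ features. They can be listed and evaluated in time $2^{O(\lambda)}$, since $w\le2^\lambda$.

Each feature starts with weight $1$. The *load* of a node is the total weight of the features rejecting it. A node that has already been corrected is treated as the user requested. Any other node is shown exactly when its load is below $K$. After a removal, double the weights of the features rejecting that node. After an insertion, halve them.

Let $n_-$ and $n_+$ count removals and insertions. A removal raises the total weight by less than $K$, and an insertion lowers it by at least $K/2$. The total starts at $K$ and stays positive, so $n_+<2n_-+2$. No weight reaches $2K$.

Choose at most $s$ features whose conjunction has answer set $[\![T]\!]$, and let $\Psi$ be the sum of the logarithms of their weights. It starts at $0$ and never exceeds $s\log(2K)$. Corrections at nodes in $[\![T]\!]$ leave $\Psi$ unchanged. Outside $[\![T]\!]$, a removal raises $\Psi$ by at least $1$, and an insertion lowers it by at most $s$. Each node is corrected at most once, so at most $e$ corrections disagree with $T$. Hence $n_-\le s(\log(2K)+e)$, which gives the bound.

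If $e=0$, Proposition 1 gives $[\![L_d(U)]\!]=U$ and the stated time for computing this tree. □

On the classes of Corollary 1, we can take $\lambda$ polylogarithmic. The time per round is then quasi-polynomial and does not depend on the size of the target.

## 6 Lower Bounds

We first consider the number of examples. Let $n\ge2$, and take the triples $(x_i,p,c_j)$ for all distinct $i,j\in[n]$. A definable set containing some $c_j$ is a singleton or $V$, so $w\le N$ at every depth. For $3\le s\le n+1$, trees with at most $s$ nodes realise every labelling of $x_1,\dots,x_{s-1}$. Therefore $\Omega(s/\varepsilon)$ random examples are necessary for small $\varepsilon$ and $\delta$ [12], and a deterministic learner can be forced to receive $s-1$ corrections.

On the same graph, the lgg of any nonempty set of the $x_i$ has exactly that set as its answers. Returning the lgg thus needs $\Omega(\sqrt N)$ examples even for the two-node target `?x p ?y`.

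Next we show that the quasi-polynomial loss in Theorem 1 is unavoidable. We use the following result of Balodis et al. [4, Corollary 3]. For infinitely many $n$, there is an undirected graph $\Gamma$ whose edges can be partitioned into $n$ complete bipartite graphs and whose chromatic number is at least $2^{(\log n)^{2-o(1)}}$.

**Theorem 4.** *For $d=2$, there are arbitrarily large RDF graphs with $w\le2N$ and $\Delta\ge N^{(\log N)^{1-o(1)}}$.*

*Proof.* Let $(A_{i,0},A_{i,1})$, for $i\in[n]$, be the bipartite graphs partitioning $\Gamma$. Put $\Lambda=[n]\times\{0,1\}$. For a vertex $v$, put $\Lambda_v=\{(i,b)\mid v\in A_{i,b}\}$. A two-element subset of $\Lambda$ is *forbidden* if it lies in no $\Lambda_v$. In particular, $\{(i,0),(i,1)\}$ is forbidden. The RDF graph has the following nodes:

- $c_\alpha$ for each $\alpha\in\Lambda$
- $y_S$ for each singleton or forbidden pair $S\subseteq\Lambda$, with $q$-edges to all $c_\alpha$ such that $\alpha\notin S$
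- $x_i$ for each $i\in[n]$, with $p$-edges to $y_{\{(i,0)\}}$, to $y_{\{(i,1)\}}$ and to $y_S$ for every forbidden $S$

Thus $N=O(n^3)$. For $\Theta\subseteq\Lambda$, the set $C_\Theta=\{y_S\mid S\subseteq\Theta\}$ is 1-definable: use a $q$-edge to "?" and a $q$-edge to each $c_\alpha$ with $\alpha\notin\Theta$. Every 1-definable set containing a $y$-node is a singleton, some $C_\Theta$, or $V$.

*Determinacy number.* If $v\in A_{i,b}$, then $C_{\Lambda_v}\cap p(x_i)=\{y_{\{(i,b)\}}\}$. Adjacent vertices lie on opposite sides of some bipartite graph of the partition, so no selector serves both of their sets. Assigning to each $v$ a selector that serves $C_{\Lambda_v}$ therefore colours $\Gamma$ properly. This gives the bound on $\Delta$.

*Width.* For the property $q$, the minimal sets are singletons or $V$, so there are at most $N$. For $p$, let $X=\{x_i\mid i\in I\}$. A member of $\mathcal M_2(X,p)$ that is not a singleton contains no $y_S$ with $S$ forbidden, since $\{y_S\}$ already meets every $p(x_i)$. It therefore equals $C_\Theta$ for some $\Theta$ without a forbidden pair. By minimality, $\Theta$ consists of exactly one $(i,b)$ for each $i\in I$, and we view it as a vector in $\{0,1\}^I$.

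On two distinct coordinates $i,j$, these vectors cannot show both $00$ and $11$. The two witnessing vertices of $\Gamma$ would be joined by an edge belonging to both bipartite graphs $i$ and $j$. By the Sauer–Shelah lemma, there are at most $n+1$ such vectors. Hence $w\le N+n+1\le2N$. □

## 7 Related Work

The introduction compared approaches to query learning. Here we place the results and credit the techniques.

The lgg goes back to Plotkin [23]. Muggleton and Feng [21] used determinacy to bound its size, and Proposition 2 is a version of their observation. Džeroski, Muggleton and Russell [11] reduced determinate clauses to propositional features, as we do in Section 4. ProGolem [22] handles non-determinate data by replacing the lgg with an asymmetric generalisation. We know of no earlier result that derives determinacy from small lggs, or that gives the gap of Corollary 1. Without assumptions on the data, tree queries cannot be PAC learned efficiently with tree hypotheses unless RP = NP [16, 9]. Theorem 2 restricts the data and enlarges the hypothesis language.

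Choosing a successor is a prediction task in which several answers may be correct, or none. Hanneke et al. [14] study learning with several correct answers, also using boosting and compression. Alon et al. [1] study concepts that may be undefined. They show that partial binary classes of bounded VC dimension have quasi-polynomial disambiguations, and they obtain a lower bound from biclique partitions. Theorem 4 encodes their construction in RDF. Our hypothesis counts minimal definable sets and does not directly bound a VC dimension. Proposition 3 takes the place of such a bound.

The blocks in Proposition 3 are a spread decomposition of the kind used in [2, 17]. Its Step 3 is related to the bound of Meir and Wigderson [20] on predicting bits from short certificates. Proposition 4 uses the hybrid argument [24], and it is close in spirit to the weak learner of Daskalakis and Golowich [10]. The remaining tools are standard: boosting [13], tournaments of binary decisions [5], greedy covering [15], the Occam bound [6] and Winnow [19].

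## 8 Discussion and Conclusions

We close with the scope of the results and the questions they leave open.

*Efficiency:* The results are asymptotic. The constants and the factor $\log^{15}N$ are far too large for direct use, and we have not measured the width of real knowledge bases. For polynomial width, the worst-case value of $\log\Delta$ lies between $(\log N)^{2-o(1)}$ and $O(\log^{15}N)$.

*Expressiveness:* Theorem 1 holds at every depth, while the algorithms assume fixed depth. We do not know whether reduced lggs of cyclic graph patterns obey a similar theorem.

*Feedback:* Theorem 2 assumes randomly drawn examples, and Theorem 3 assumes that the user points out an error in a displayed result. Neither bounds the length of a dialogue consisting only of yes/no questions chosen by the system.

*Noise:* A single false positive can remove a needed pattern from an lgg. In Theorem 3, it costs only $O(s)$ further corrections. Whether that theorem can be achieved in polynomial time for polynomial width remains open.

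*Overall:* At the quasi-polynomial scale, a knowledge base has small lgg width exactly when it has a small stock of functional sub-properties expressing all query trees. For fixed depth, the condition that makes the first phase of QTL efficient is enough to guarantee efficient learning from few examples.
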